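# Limits on the decay of correlation in omnibus embeddings of multiple random graphs

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Mathematical Background · 3 Previous work · 4 Present work · 5 Future work · Appendix

## 1 Introduction

The omnibus embedding of Levin et al. [3] places $m$ graphs on $n$ common vertices in one Euclidean space, and in doing so it correlates their representations. For a time series of networks, one would like this correlation to fade with the lag. With that aim, Pantazis [6] introduced a dampened omnibus matrix and proposed a directed, "symmetrically decayed" one. We ask how much decay any omnibus matrix can produce.

We consider independent random dot product graphs with common latent positions. Each block of the omnibus matrix may be any convex combination of the graphs, provided that each graph has the largest weight in its own block row and column. We let $n\to\infty$ and then $m\to\infty$, and require the induced correlation at each fixed lag $h$ to tend to
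$$1-\sigma^2+\sigma^2r(h).$$
The autocorrelation function $r$ is the shape of the decay, and $\sigma^2$ is its depth. Our results are as follows.

* If $r$ has spectral density $g$, a symmetric omnibus matrix must have $\sigma\le\frac1{4\pi}\int_{-\pi}^{\pi}\sqrt g$. A directed matrix has twice this allowance, shared between its left and right embeddings.
* For every mixture $r$ of geometric decays, we determine the greatest depth up to universal constant factors.
* For $r(h)=\phi^{|h|}$, the greatest depth for symmetric matrices is
$$\frac{1+o(1)}{2\pi^2}\,(1-\phi)\log^2\frac1{1-\phi}\qquad(\phi\to1).$$
Weights that are invariant under cyclic time shifts reach a depth of at most $1-\phi$.
* The decay $r(h)=(1+\log(1+|h|))^{-\alpha}$ can be induced at a positive depth if and only if $\alpha>1$.

Chapter 2 sets up the model, and Chapter 3 reviews induced correlation. Chapter 4 states and proves the results and applies them to the two matrices of [6]. Chapter 5 lists open questions.

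## 2 Mathematical Background

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $e_s$ for the standard basis vectors. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Integrals against $d\bar\omega=d\omega/2\pi$ are over $[-\pi,\pi]$. A constant $C_\eta$ depends only on $\eta$ and may change from line to line.

### 2.1 Omnibus embeddings of JRDPGs

Let $X_1,\dots,X_n$ be i.i.d. from a distribution on $\mathbb R^d$ whose support has all inner products in $[0,1]$. Assume that $\Delta=\mathbb E[X_1X_1^T]$ is invertible. In the joint random dot product graph (JRDPG) model, $A^{(1)},\dots,A^{(m)}$ are symmetric hollow matrices. Given the $X_i$, their entries $A^{(q)}_{ij}$, $i<j$, are independent Bernoulli$(X_i^TX_j)$ variables.

**Definition 2.1 (Omnibus matrix).** Let $c_{st}$, for $s,t\in[m]$, be probability vectors on $[m]$. Put
$$M_{st}=\sum_qc_{st}(q)A^{(q)},\qquad a_s=\frac1m\sum_tc_{st},\qquad a'_t=\frac1m\sum_sc_{st}.$$
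The block matrix $M=(M_{st})$ is an *omnibus matrix* if $a_s(s)>a_s(q)$ and $a'_s(s)>a'_s(q)$ whenever $q\ne s$. It is *symmetric* if $c_{st}=c_{ts}$. If $USV^T$ is its rank-$d$ truncated singular value decomposition, its *left* and *right embeddings* are $US^{1/2}$ and $VS^{1/2}$.

The symmetric omnibus matrices are exactly the generalized omnibus matrices of [7, 8].

### 2.2 Decay profiles

**Definition 2.2 (Profile).** A *profile* is a sequence $r(h)=\int e^{ih\omega}g\,d\bar\omega$, $h\in\mathbb Z$, where $g\ge0$ is even and $\int g\,d\bar\omega=1$. We set
$$\mathcal I(r)=\int\sqrt g\,d\bar\omega\in(0,1].$$

Every profile tends to zero, by the Riemann–Lebesgue lemma. For $u\ge1$ let $\phi_u=(u-1)/(u+1)$. In the variable $z=\sin^2(\omega/2)$, the geometric profile $\phi_u^{|h|}$ has density
$$P_u(z)=\frac{u}{1+(u^2-1)z}.$$
For a positive integer $L$ we have
$$\phi_u^L\le e^{-2L/u},\qquad 1-\phi_u^L\le 2L/u.\tag{1}$$

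**Definition 2.3.** A profile is *completely monotone* if $r(h)=\int\phi_u^{|h|}\nu(du)$ for a probability measure $\nu$ on $[1,\infty)$. In that case we set
$$\mathcal J(r)=1+\sum_{j\ge0}\sqrt{r(2^j)-r(2^{j+1})}\in[1,\infty].$$

For such a profile we regard the density as a function of $z$, namely $g(z)=\int P_u(z)\nu(du)$. It is positive, convex and nonincreasing, and $zg(z)$ is nondecreasing.

## 3 Previous work

Let $\Sigma(x)=\Delta^{-1}\mathbb E[x^TX_1(1-x^TX_1)X_1X_1^T]\Delta^{-1}$. Suppose that two graphs with edge correlation $\rho$ are embedded separately and aligned. By [6, Theorem 2], the scaled difference of the two estimates of a latent position $x$ has limiting covariance $2(1-\rho)\Sigma(x)$. The omnibus counterpart is the following.

**Theorem 1.** *In the JRDPG model, fix $m$, the weights and a vertex $i$, and let $\hat X$ be the left embedding. There are orthogonal matrices $W_n$ such that, given $X_i=x$,*
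$$\sqrt n\,\big(\hat X_{(s,i)}-\hat X_{(t,i)}\big)W_n\xrightarrow{\mathcal D}\mathcal N\big(0,\|a_s-a_t\|^2\,\Sigma(x)\big).$$
*The same holds for the right embedding, with $a'$ in place of $a$.*

For symmetric matrices this is due to Pantazis et al. [7]. The directed case serves only to interpret our results, and the Appendix verifies it by a standard argument. Following [6, 7, 8], we match the two covariances and define the left and right *induced correlations*
$$\rho(s,t)=1-\tfrac12\|a_s-a_t\|^2,\qquad \rho'(s,t)=1-\tfrac12\|a'_s-a'_t\|^2 .$$
Both lie in $[0,1]$. The classical matrix of [3] gives $3/4$ for every pair of distinct graphs.

The authors of [7] ask whether weights can be chosen to produce a prescribed correlation structure. Geometric decay is a natural target, since it arises in their forward propagation model. The closest work to ours is [8]. It considers symmetric matrices in which $M_{st}$ involves only $A^{(s)}$ and $A^{(t)}$, and shows that a correlation common to all pairs must lie between $3/4-O(1/m)$ and $3/4$. For other targets it gives a numerical fitting algorithm. We know of no earlier result that determines which decaying targets are feasible.

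## 4 Present work

### 4.1 Main results

**Definition 4.1.** Let $r$ be a profile and $\sigma>0$. A sequence of omnibus matrices, one for each large $m$, *induces $(\sigma,r)$ on the left* if, for every fixed $h\ge1$,
$$\frac1m\sum_{s=1}^{m-h}\Big|\rho(s,s+h)-\big(1-\sigma^2+\sigma^2r(h)\big)\Big|\longrightarrow0 .$$
It does so *uniformly* if the maximum over $s$ tends to zero. The same terms apply on the right, with $\rho'$. We write $\sigma_*(r)$ for the supremum of the $\sigma$ such that a symmetric sequence induces $(\sigma,r)$, and set $\sigma_*(r)=0$ if there is none.

Since $\rho\ge0$, we always have $\sigma\le1$. Our two obstructions assume only the averaged convergence, while our construction gives uniform convergence.

**Theorem 2 (Bound on the depth).** *Let $r,r'$ be profiles. If a sequence of omnibus matrices induces $(\sigma,r)$ on the left, then $\sigma\le\mathcal I(r)$. If it also induces $(\sigma',r')$ on the right, then*
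$$\frac{\sigma}{\mathcal I(r)}+\frac{\sigma'}{\mathcal I(r')}\le1 .\tag{2}$$
*In particular, $\sigma_*(r)\le\mathcal I(r)/2$.*

**Theorem 3 (Bound on the memory).** *If a sequence of omnibus matrices induces $(\sigma,r)$ on either side, and $r$ is completely monotone, then $\sigma\mathcal J(r)\le1400$.*

**Theorem 4 (Matching construction).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Put*
$$\mu_\varepsilon(r)=\frac{1+\varepsilon}{\mathcal I(r)}+C_\varepsilon\mathcal J(r).$$
*Let $r,r'$ be completely monotone, and let $\sigma,\sigma'>0$ satisfy $\sigma\mu_\varepsilon(r)+\sigma'\mu_\varepsilon(r')\le1$. Then some sequence of omnibus matrices uniformly induces $(\sigma,r)$ on the left and $(\sigma',r')$ on the right. It can be taken symmetric if $(\sigma,r)=(\sigma',r')$.*

Thus (2) is asymptotically sharp for completely monotone profiles with $\mathcal I\mathcal J\to0$.

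**Corollary 5.**

(a) *For completely monotone $r$, we have $\sigma_*(r)\asymp\min\{\mathcal I(r),1/\mathcal J(r)\}$, with universal constants. Moreover, $\sigma_*(r)/\mathcal I(r)\to1/2$ as $\mathcal I(r)\mathcal J(r)\to0$.*

(b) *For $r(h)=\phi^{|h|}$, we have $\sigma_*(r)^2\sim\frac{1}{2\pi^2}(1-\phi)\log^2\frac1{1-\phi}$ as $\phi\to1$.*

(c) *Let $r(h)=(1+\log(1+|h|))^{-\alpha}$. If $\alpha>1$, then $\sigma_*(r)>0$. If $0<\alpha\le1$, no sequence of omnibus matrices, symmetric or not, induces $r$ at a positive depth.*

*Proof.* Part (a) combines Theorems 2–4.

For (b), write $\phi=\phi_u$, so that $u\sim2/(1-\phi)$. By (1), $\mathcal J(r)\le1+\sum_j(2^{j+1}/u)^{1/2}e^{-2^j/u}$, which is bounded in $u$. Also
$$\mathcal I(r)=\frac{2\sqrt u}{\pi}\int_0^{\pi/2}\frac{d\theta}{\sqrt{\cos^2\theta+u^2\sin^2\theta}}\sim\frac{2\log u}{\pi\sqrt u}.$$
Now apply (a).

In (c), the profile is a completely monotone function composed with a Bernstein function, so it is completely monotone [9, Chapter 3]. Since $r(2^j)-r(2^{j+1})\asymp j^{-\alpha-1}$, the sum $\mathcal J(r)$ is finite exactly when $\alpha>1$. Apply Theorems 3 and 4. ∎

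For example, if a symmetric sequence induces geometric decay with $\phi=0.99$, Theorem 2 forces its limiting correlation to exceed $0.977$ at every lag.

Allowing an initial jump helps only up to a point. The profile $r=\theta\,1_{\{h=0\}}+(1-\theta)\phi^{|h|}$ has $\mathcal I(r)\le\sqrt\theta+o(1)$ as $\phi\to1$. For symmetric matrices, the total decay after lag one is therefore at most $\theta(1-\theta)/4+o(1)\le1/16+o(1)$.

### 4.2 Proof of the bound on the depth

The idea is that a trace norm bounds the weight of each graph in its own row. This bounds all the weights in that row, so separating the rows requires a large total weight. Rows and columns must draw that weight from the same blocks.

**Windows.** Fix $K$. Cut $[m]$ into windows of $K$ consecutive times, discarding a remainder. For $s$ in a window $W$, put $b_s=a_s-\bar a_W$, where $\bar a_W$ is the mean of $a_s$ over $W$.

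Let $\Pi=I-\mathbf 1\mathbf 1^T/K$ and $T_K=(r(s-t))_{s,t\in[K]}$. The Gram matrix of $(b_s)_{s\in W}$ is $G_W=\Pi\,(\rho(s,t))_{s,t\in W}\,\Pi$. By Definition 4.1 and Markov's inequality, all but $o(m)$ windows satisfy
$$G_W=\sigma^2\,\Pi T_K\Pi+o(1)\tag{3}$$
with a uniform error as $m\to\infty$. We call these windows *good*.

We need two facts as $K\to\infty$. First, $\|T_K\|\le\sum_{|h|<K}|r(h)|=o(K)$. Second, with $v_\omega=K^{-1/2}(e^{is\omega})_{s\in[K]}$,
$$\frac1K\operatorname{tr}T_K^{1/2}=\int v_\omega^*T_K^{1/2}v_\omega\,d\bar\omega\le\int(v_\omega^*T_Kv_\omega)^{1/2}d\bar\omega\longrightarrow\mathcal I(r).$$
The limit holds because $v_\omega^*T_Kv_\omega$ is the Fejér mean of $g$, which converges to $g$ in $L^1$.

The trace of a square submatrix is at most the trace norm of the whole matrix. Applying this to the matrix with rows $b_s$ gives
$$\sum_{s\in W}a_s(s)\le1+\sum_{s\in W}b_s(s)\le1+\operatorname{tr}G_W^{1/2}.$$
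Also $\operatorname{tr}(\Pi T_K\Pi)^{1/2}\le\operatorname{tr}T_K^{1/2}$. By the triangle inequality, $\big((\Pi T_K\Pi)_{ss}\big)^{1/2}\ge1-(\|T_K\|/K)^{1/2}$.

Given $0<\delta<\sigma$, we can therefore fix $K$ so that the following holds for all large $m$. The good windows cover at least $(1-\delta)m$ times, and each of them satisfies
$$\min_{s\in W}\|b_s\|\ge\sigma-\delta,\qquad\|G_W\|\le\delta^2K,\qquad\sum_{s\in W}a_s(s)\le(\sigma\mathcal I(r)+\delta)K.\tag{4}$$

**Test vectors.** Fix $\eta>0$ and let $w_s=1/(a_s(s)+\eta)$. Put $x_s=w_sb_s$ in good windows and $x_s=0$ elsewhere. Since $b_s(q)\le a_s(q)\le a_s(s)$, every coordinate of $x_s$ is at most $1$.

In a good window,
$$\sum_{s\in W}\langle x_s,a_s\rangle=\sum_{s\in W}w_s\|b_s\|^2+\Big\langle\sum_{s\in W}w_sb_s,\ \bar a_W\Big\rangle .$$
The last term has absolute value at most $\|G_W\|^{1/2}\sqrt K/\eta\le\delta K/\eta$. Convexity and (4) give $\sum_{s\in W}w_s\ge K/(\sigma\mathcal I(r)+\delta+\eta)$. Hence
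$$\frac1m\sum_s\langle x_s,a_s\rangle\ge\frac{(1-\delta)(\sigma-\delta)^2}{\sigma\mathcal I(r)+\delta+\eta}-\frac\delta\eta.\tag{5}$$
Next, $\sum_{s\in W}b_s(q)^2\le\|G_W\|$ for every $q$, and $\sum_{s\in W}\|b_s\|^2\le\sum_{s\in W}\|a_s\|^2\le K$. Thus
$$\max_q\sum_sx_s(q)^2\le\frac{\delta^2m}{\eta^2},\qquad\sum_{s,q}x_s(q)^2\le\frac m{\eta^2}.\tag{6}$$

**Combining the two sides.** Construct $x'_t$ from $a'_t$ in the same way. If nothing is assumed on the right, take $x'_t=0$. For real $x,x'\le1$ we have $x+x'\le1+xx'$. Therefore
$$\begin{aligned}
\frac1m\sum_s\langle x_s,a_s\rangle+\frac1m\sum_t\langle x'_t,a'_t\rangle
&=\frac1{m^2}\sum_{s,t,q}c_{st}(q)\big(x_s(q)+x'_t(q)\big)\\
&\le1+\frac1{m^2}\Big(\sum_{s,t,q}c_{st}(q)^2\Big)^{1/2}\Big(\sum_{s,t,q}x_s(q)^2x'_t(q)^2\Big)^{1/2}\\
&\le1+\delta/\eta^2 .
\end{aligned}$$
The last step uses (6) and $\sum_{s,t,q} c_{st}(q)^2\le m^2$. Insert (5) and, if applicable, its right-hand analogue. Letting $\delta\to0$ and then $\eta\to0$ proves Theorem 2. ∎

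### 4.3 Proof of the bound on the memory

Here the idea is that decay at a given time scale must be carried by graphs whose total weights have a particular size. Different scales need different sizes, so their costs add.

We treat the left side, since transposing $M$ exchanges the sides. Fix $K=2^N$ and identify a good window with $[K]$. On this window put $f_q(s)=a_s(q)$ and $y_q=\sum_sf_q(s)$, so that $\sum_qy_q=K$. The matrix $T_K$ is positive definite. Hence (3) shows that, for large $m$ and every $\xi\perp\mathbf 1$,
$$\tfrac12\sigma^2\xi^TT_K\xi\le\sum_q\langle\xi,f_q\rangle^2\le2\sigma^2\xi^TT_K\xi.\tag{7}$$
Recall that $\xi^TT_K\xi=\int g|\hat\xi|^2d\bar\omega$, where $\hat\xi(\omega)=\sum_s\xi(s)e^{is\omega}$.

**One scale.** Let $L=2^j$ with $2\le j\le N$, and put $z_L=\sin^2(\pi/L)$. Cut the window into blocks of length $L$. Let $\psi_k$ be the translate to the $k$th block of
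$$\psi(s)=\sqrt{2/L}\,\sin(2\pi s/L),\qquad 1\le s\le L,$$
extended by zero. These vectors are orthonormal and orthogonal to $\mathbf 1$. Moreover,
$$\int z|\hat\psi|^2d\bar\omega=\tfrac14\sum_s(\psi(s+1)-\psi(s))^2=z_L.$$
As $g$ is convex in $z$, Jensen's inequality gives $\psi_k^TT_K\psi_k\ge g(z_L)$.

Now let $\xi$ be a unit vector in the span of the $\psi_k$, and let $\Xi$ be its sequence of partial sums. On each block $\xi$ sums to zero, so there $|\Xi|$ is at most half the $\ell^1$ norm of $\xi$ on that block. It follows that $\int|\hat\xi|^2z^{-1}d\bar\omega=4\|\Xi\|^2\le L^2$. The monotonicity of $g(z)$ and $zg(z)$ gives $g(z)\le g(z_L)(1+z_L/z)$. Thus
$$\xi^TT_K\xi\le(1+\pi^2)g(z_L)\le11\,g(z_L).$$

Put $E_q=\sum_k\langle\psi_k,f_q\rangle^2$ and $p_j=\sigma\sqrt{Lg(z_L)}$. The number $E_q$ is the maximum of $\langle\xi,f_q\rangle^2$ over the unit vectors just considered, so (7) gives $LE_q\le22p_j^2$. Since $f_q\ge0$ and $|\psi_k|\le\sqrt{2/L}$, we also have $LE_q\le2y_q^2$. The lower bound in (7) gives $\sum_qLE_q\ge Kp_j^2/(2L)$. Together these yield
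$$K\,\frac{p_j}{2^j}\le44\sum_q\min\{p_j,\ y_q^2/p_j\}.\tag{8}$$

**Summing over scales.** Since $g$ is nonincreasing, $p_{j+1}\ge\sqrt2\,p_j$. For every $y\ge0$, two geometric series then give $\sum_j\min\{p_j,y^2/p_j\}\le7y$. Summing (8), we obtain
$$\sum_{j=2}^N2^{-j}p_j\le308 .$$
Finally, let $y=L/u$. By (1),
$$\phi_u^L(1-\phi_u^L)\le2ye^{-2y}\le\frac{2\pi^2y}{y^2+\pi^2}\le\frac{2\pi^2}{L}P_u(z_L).$$
Integrating against $\nu$ gives $\sigma\sqrt{r(2^j)-r(2^{j+1})}\le\sqrt2\,\pi\,2^{-j}p_j$. As $N$ was arbitrary and $\sigma\le1$, we conclude that $\sigma\mathcal J(r)\le3+308\sqrt2\,\pi<1400$. ∎

### 4.4 The construction

We split the spectral density into two parts. The square root of the high-frequency part gives each graph a narrow peak at its own time. The low-frequency part is carried by long plateaus that stay just below this peak.

**Definition 4.2.** Let $\mathcal F$ be a countable family of nonnegative functions on $\mathbb Z$, with repetitions allowed. It *factors* $r$ if $\sum_ff(s)f(t)=r(s-t)$ for all $s,t$. Its *load* is $\sup_s\sum_ff(s)$.

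A family of finite load is *local* if, for every $\delta>0$, there are an integer $N$ and truncations $0\le\tilde f\le f$ such that:

* $\sum_f(f-\tilde f)(s)\le\delta$ for all $s$;
* each $\tilde f$ is supported in $N$ consecutive integers;
* at most $N$ of the $\tilde f$ are nonzero at any one $s$.

Locality survives convolution with a nonnegative summable kernel, because the kernel can be truncated too. It survives countable unions with summable loads, because all but finitely many of the families can be dropped. It also survives replacing each function by boundedly many scaled-down copies.

The first lemma modifies the Lévy–Ciesielski expansion [2] by expressing its coarsest level through plateaus.

**Lemma 6.** *For $\eta,\phi\in(0,1)$, the profile $\phi^{|h|}$ is factored by a local family of load at most $C_\eta$ such that*
$$\sum_ff(s)\|f\|_\infty\le1+\eta\quad\text{for all }s.$$

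*Proof.* We factor $e^{-|x-y|}$ on $\mathbb R$, and then restrict to the points $x=s\log(1/\phi)$.

Let $Z$ be the centered Gaussian Markov process with this covariance. Put $\ell_j=2^{-j}\eta$ and
$$\Lambda_{j,k}(x)=\frac{\sinh\big((\ell_j-|x-k\ell_j|)_+\big)}{\sinh\ell_j}.$$
Convexity of $\sinh$ on $[0,\infty)$ gives $\sum_k\Lambda_{j,k}\le1$. The conditional mean of $Z_x$, given the values on $\ell_j\mathbb Z$, is $\sum_k\Lambda_{j,k}(x)Z_{k\ell_j}$. It converges to $Z_x$ in $L^2$.

Passing from level $j-1$ to level $j$ adds $\sum_{k\text{ odd}}\Lambda_{j,k}(x)\zeta_{j,k}$ to this conditional mean. The midpoint residuals $\zeta_{j,k}$ have variance $\tanh\ell_j$, and are independent of each other and of the coarser levels. Hence, with $\gamma=e^{-\eta}$,
$$e^{-|x-y|}=\sum_{k,k'}\gamma^{|k-k'|}\Lambda_{0,k}(x)\Lambda_{0,k'}(y)+\sum_{j\ge1}\sum_{k\text{ odd}}\tanh(\ell_j)\Lambda_{j,k}(x)\Lambda_{j,k}(y).$$
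Now $\gamma^{|k-k'|}$ is the sum of $(1-\gamma)^2\gamma^{b-a}$ over the integer intervals $[a,b]$ that contain both $k$ and $k'$. So the covariance is factored by the plateaus and hats
$$(1-\gamma)\gamma^{(b-a)/2}\sum_{k=a}^b\Lambda_{0,k}\quad(a\le b),\qquad\sqrt{\tanh\ell_j}\;\Lambda_{j,k}\quad(j\ge1,\ k\text{ odd}).$$

The plateaus contribute at most $(1-\gamma)/(1-\sqrt\gamma)^2$ to the load, and at most $1$ to $\sum_ff(x)\|f\|_\infty$. The hats contribute at most $\sum_{j\ge1}\sqrt{\ell_j}$ and $\sum_{j\ge1}\ell_j=\eta$, respectively. Dropping the functions with large $b-a$ or large $j$ shows locality. ∎

Let $\mathcal S$ be the class of functions $R(z)=\int(1+vz)^{-1}\lambda(dv)$, where $\lambda$ is a finite positive measure on $[0,\infty)$. These are the bounded Stieltjes functions. We use three facts.

**(S1)** If $R\in\mathcal S$ is nonzero, the Fourier coefficients $k(h)$ of $R(\sin^2(\omega/2))$ are nonnegative, even and nonincreasing in $|h|$. They satisfy $k(1)<k(0)$ and $\|k\|_1=R(0)$. This holds because $(1+vz)^{-1}$ is a positive multiple of some $P_u$.

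**(S2)** If $R\in\mathcal S$, then $\sqrt R\in\mathcal S$. Indeed, a nonnegative function on $(0,\infty)$ is Stieltjes if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}z\cdot\operatorname{Im}R(z)\le0$ [9, Chapter 7]. The principal square root preserves this property.

**(S3)** If $0\le v'\le v''\le v$, then $\dfrac{1+v''z}{(1+v'z)(1+vz)}\in\mathcal S$. It is a convex combination of $(1+v'z)^{-1}$ and $(1+vz)^{-1}$.

**Lemma 7.** *For a suitable $C_\varepsilon$, every completely monotone $r$ with $\mathcal J(r)<\infty$ is factored by a local family of load at most $\mu_\varepsilon(r)$, of the form $\{\kappa(\cdot-q):q\in\mathbb Z\}\cup\mathcal G$, where*
$$\kappa(0)>\max\Big\{\sup_{h\ne0}\kappa(h),\ \sup_{f\in\mathcal G}\|f\|_\infty\Big\}.\tag{9}$$

*Proof.* Write $\mathcal I=\mathcal I(r)$. Fix $0<\eta\le1/4$ and put $\tau=(\eta\mathcal I)^4$.

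*Step 1: splitting the density.* For $i\ge0$ let
$$u_i=(1+\eta)^i,\qquad v_i=u_i^2-1,\qquad B_i=[u_i,u_{i+1}),\qquad\nu_i=\nu(B_i).$$
If $L=2^j\ge2$ and $u\in[L,2L)$, then $1/9\le\phi_u^L\le1/e$. Hence $\nu([L,2L))\le11\,(r(L)-r(2L))$. Each dyadic interval meets at most $C_\eta$ of the $B_i$, so
$$\sum_i\sqrt{\nu_i}\le C_\eta\mathcal J(r).\tag{10}$$
Define
$$g_i=\int_{B_i}P_u\,\nu(du),\qquad R_i=\frac{g_i}{P_{u_i}},\qquad Q_i(z)=\frac{\tau v_i}{1+v_i(\tau+z)},\qquad D=\sum_ig_i(1-Q_i).$$
Since $Q_0=0$,
$$g=D+\sum_{i\ge1}P_{u_i}R_iQ_i.\tag{11}$$

We have $Q_i\in\mathcal S$ and $Q_i(z)\le\tau/(\tau+z)$. By (S3) with $v'=0$, we have $R_i\in\mathcal S$. Also $R_i(0)\le(1+\eta)\nu_i$. For $u\in B_i$,
$$P_u(1-Q_i)=\frac{u}{1+v_i\tau}\cdot\frac{1+v_iz}{\big(1+\frac{v_i}{1+v_i\tau}z\big)\big(1+(u^2-1)z\big)},$$
which lies in $\mathcal S$ by (S3). Its value at $z=0$ is at most $(1+\eta)^2P_u(\tau)$. Therefore $D\in\mathcal S$ and $D(0)\le4g(\tau)$.

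*Step 2: the peak.* Let $\kappa$ be the sequence of Fourier coefficients of $\sqrt D$. By (S1) and (S2), it is nonnegative and summable, and $\sup_{h\ne0}\kappa(h)<\kappa(0)$. Its translates form a local family that accounts for the term $D$ in (11).

Since $0\le g-D\le g\tau/(\tau+z)$, the Cauchy–Schwarz inequality gives
$$\mathcal I-\kappa(0)\le\int\sqrt{g-D}\,d\bar\omega\le\Big(\int\frac{\tau}{\tau+z}\,d\bar\omega\Big)^{1/2}=\Big(\frac\tau{1+\tau}\Big)^{1/4}\le\eta\mathcal I.\tag{12}$$
For $z\ge\tau$ we have $g(z)\ge\tau g(\tau)/z$. Substituting $y=\sin(\omega/2)$, for which $d\omega\ge2\,dy$, we obtain
$$\mathcal I\ge\frac2\pi\int_{\sqrt\tau}^1\frac{\sqrt{\tau g(\tau)}}{y}\,dy=\frac1\pi\sqrt{\tau g(\tau)}\,\log\frac1\tau .$$
The load of the translates is therefore
$$\|\kappa\|_1=\sqrt{D(0)}\le\frac{2\pi}{\eta^2\,\mathcal I\log(1/\tau)}\le\frac\eta{\mathcal I}+C_\eta.\tag{13}$$
For the last inequality, the term $\eta/\mathcal I$ suffices if $\log(1/\tau)\ge2\pi\eta^{-3}$. Otherwise $\mathcal I$ is bounded below in terms of $\eta$, and $C_\eta$ suffices.

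*Step 3: the plateaus.* For $i\ge1$, let $k_i$ be the sequence of Fourier coefficients of $\sqrt{R_i}\sqrt{Q_i}$. By (S1) and (S2), $k_i\ge0$ and $\|k_i\|_1^2\le(1+\eta)\nu_i$.

Convolve with $k_i$ each member of the family that Lemma 6 gives for $\phi_{u_i}$. The resulting family accounts for the term $P_{u_i}R_iQ_i$ in (11). Let $\mathcal G_0$ be the union of these families. By (10) it is local, and for every $s$,
$$\sum_{f\in\mathcal G_0}f(s)\le C_\eta\mathcal J(r),\qquad\sum_{f\in\mathcal G_0}f(s)\|f\|_\infty\le(1+\eta)\sum_i\|k_i\|_1^2\le(1+\eta)^2 .$$

Put $p=(1-2\eta)\mathcal I$, which is less than $\kappa(0)$ by (12). Form $\mathcal G$ by replacing each nonzero $f\in\mathcal G_0$ with $N_f=\lceil\|f\|_\infty^2/p^2\rceil$ copies of $f/\sqrt{N_f}$. This preserves $\sum_ff(s)f(t)$ and gives (9). The $N_f$ are bounded, since $f(s)^2\le r(0)=1$, so $\mathcal G$ is local.

Because $\sqrt{N_f}\le1+\|f\|_\infty/p$, the load of $\mathcal G$ is at most $C_\eta\mathcal J(r)+(1+\eta)^2/p$. Add (13), recall that $\mathcal J\ge1$, and choose $\eta$ so that $\eta+(1+\eta)^2/(1-2\eta)\le1+\varepsilon$. ∎

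**Proof of Theorem 4.** Fix an integer $H$ and a number $\delta>0$ smaller than the gap in (9). Truncate the family of Lemma 7 as in Definition 4.2. Keep the truncated functions that are nonzero somewhere on $[m]$. There are at most $Nm$ of them.

We assign to each a label in $[m]$. First give the truncation of $\kappa(\cdot-q)$ the label $q$, for every $q\in[m]$. Then label the others one at a time, avoiding:

* the labels of functions whose supports come within distance $H$ of the current support;
* the labels that have already been used $2N$ times.

These rules exclude at most $N(N+2H)+m/2$ labels, so the procedure succeeds for large $m$.

Let $\beta_s(q)$ be the sum of $\tilde f(s)$ over the functions labeled $q$. At most one term of this sum is nonzero. We have
$$\|\beta_s\|_1\le\mu_\varepsilon(r),\qquad\sum_s\beta_s(q)\le2N^2.\tag{14}$$
By (9), $\beta_s(s)-\max_{q\ne s}\beta_s(q)$ is bounded below by a positive constant independent of $s$ and $m$. For $|s-t|\le H$, the first labeling rule gives
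$$\langle\beta_s,\beta_t\rangle=\sum_f\tilde f(s)\tilde f(t)\in[\,r(s-t)-2\delta,\ r(s-t)\,].\tag{15}$$

Construct $\beta'_t$ from $r'$ in the same way, taking $\beta'=\beta$ if $r'=r$. Define
$$c_{st}=\sigma\beta_s+\sigma'\beta'_t+\big(1-\sigma\|\beta_s\|_1-\sigma'\|\beta'_t\|_1\big)\frac{\mathbf 1}{m}.$$
By the hypothesis of the theorem, these are probability vectors. They are symmetric in $s,t$ when $(\sigma,r)=(\sigma',r')$.

By (14), every coordinate of $a_s-\sigma\beta_s$ and of $a'_t-\sigma'\beta'_t$ is $O(1/m)$. The weights therefore define an omnibus matrix for large $m$. By (15),
$$\max_{|s-t|\le H}\big|\rho(s,t)-\big(1-\sigma^2+\sigma^2r(s-t)\big)\big|\le2\delta+O(m^{-1/2}),$$
and likewise on the right. Finally, let $\delta\to0$ and $H\to\infty$ sufficiently slowly with $m$. ∎

One may also reset the diagonal blocks to $M_{ss}=A^{(s)}$. This changes each coordinate of $a_s$ and $a'_s$ by at most $1/m$, so the conclusion is unaffected.

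### 4.5 The dampened and symmetrically decayed matrices

In both matrices of [6], the block $M_{st}$ involves only $A^{(s)}$ and $A^{(t)}$. For any such matrix, $a_s(q)\le1/m$ when $q\ne s$. Hence
$$\rho(s,t)=1-\tfrac12\big(a_s(s)^2+a_t(t)^2\big)+O(m^{-1/2}),\qquad s\ne t.$$
The average of $\rho(s,s+h)$ over $s$ is thus asymptotically the same for all fixed $h\ge1$. The only profile that these matrices can induce is $1_{\{h=0\}}$.

The dampened matrix has $a_s(s)=s/m+O(m^{-1}\log m)$. Its correlations decrease with time, but in the limit they do not depend on a fixed lag $h\ge1$. The symmetrically decayed matrix has $c_{st}=(|s-t|e_s+e_t)/(|s-t|+1)$, so $a_s(s)\to1$ and $a'_t(t)\to0$ uniformly. Thus $\rho\to0$ and $\rho'\to1$ for all pairs of distinct graphs. It spends the whole allowance of Theorem 2 on the left.

Using more graphs in each block is not enough to reach the optimum. The graphs must also be used unequally.

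**Proposition 8.** *Suppose that a sequence of omnibus matrices induces $(\sigma,r)$ on the left, that $r$ is absolutely summable, and that $\sum_sa_s(q)\le B$ for all $q$ and $m$. Then $\sigma^2\sum_{h\in\mathbb Z}r(h)\le B$.*

*Proof.* Take a good window of even length $K$, and define $f_q$ and $y_q$ as in Section 4.3. Let $\xi$ be $1$ on the first half of the window and $-1$ on the second. Then
$$\sum_q\langle\xi,f_q\rangle^2\le\sum_qy_q^2\le BK.$$
Letting $m\to\infty$ in (3) gives $\sigma^2\xi^TT_K\xi\le BK$. As $K\to\infty$, $\xi^TT_K\xi/K\to\sum_hr(h)$ by dominated convergence. ∎

Weights satisfying $c_{s+1,t+1}(q+1)=c_{st}(q)$, with indices modulo $m$, have $B=1$. For geometric decay they therefore have $\sigma^2\le(1-\phi)/(1+\phi)$. By Corollary 5(b), this falls short of the optimum by at least a constant times $\log^2\frac1{1-\phi}$ as $\phi\to1$.

## 5 Future work

Our construction matches the target at every fixed lag, but it reuses graphs at widely separated times. We have not shown that the same depth is attainable when all $m^2$ correlations must be matched uniformly. Theorems 2 and 3 still apply to that stronger requirement.

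Two further questions remain. One is the exact value of $\sigma_*(r)$ for a fixed geometric profile. The other is the order of $\sigma_*(r)$ for profiles that are not completely monotone, where we have only the upper bound of Theorem 2.

## Appendix: Theorem 1 for directed matrices

We use the leave-one-out method, as in [1]. We also use Wedin's theorem [10] in the following form. Let $(U,V)$ and $(U^\circ,V^\circ)$ be the leading $d$ singular vectors of $M$ and $M^\circ=M-E$, and let $s_k$ denote the $k$th singular value. Then
$$\|VV^T-V^\circ V^{\circ T}\|\le\frac{\max\{\|EV^\circ\|,\|E^TU^\circ\|\}}{s_d(M^\circ)-s_{d+1}(M)}$$
whenever the denominator is positive.

Let $X$ have rows $X_j^T$. Put $Z=\mathbf 1_m\otimes X$ and $V_0=Z(Z^TZ)^{-1/2}$, so that $Z^TZ/n\to m\Delta$. Obtain $M^\circ$ from $M$ by replacing, in every graph, the edge variables at vertex $i$ by their conditional means.

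By [5], $\|A^{(q)}-XX^T\|=O_P(\sqrt{n\log n})$. Thus both $M$ and $M^\circ$ are within $o_P(n)$ of $ZZ^T$. Their leading $d$ singular values have order $n$, and the others are $o_P(n)$. Both $VV^T$ and $V^\circ V^{\circ T}$ are within $o_P(1)$ of $V_0V_0^T$.

Given $X$, the matrix $E=M-M^\circ$ is centered and independent of $M^\circ$. Its entries are bounded by $1$ and vanish outside the $m$ rows and $m$ columns belonging to $i$. Each of those rows has conditional covariance of norm at most $m$, so it contributes $O_P(1)$ to $EV^\circ$.

The rows of $V^\circ=M^{\circ T}U^\circ(S^\circ)^{-1}$ are uniformly $O_P(n^{-1/2})$. Hence the remaining rows of $EV^\circ$ have total Frobenius norm $O_P(1)$. The same bounds hold for $E^TU^\circ$, and so $\|VV^T-V^\circ V^{\circ T}\|=O_P(1/n)$.

Let $\xi^T$ be row $(s,i)$ of $M$ minus row $(t,i)$. Then $\|\xi\|=O(\sqrt n)$. Given $X$, the vector $\xi$ is centered, is independent of $M^\circ$, and has covariance of norm at most $m$. Therefore
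$$\xi^TVV^T=\xi^TV^\circ V^{\circ T}+o_P(1)=\xi^TV_0V_0^T+o_P(1),\qquad\xi^TV_0=O_P(1).$$

Choose an orthogonal $W_n$ with $VW_n=V_0+o_P(1)$. Then $\xi^TVW_n=\xi^TV_0+o_P(1)$. Also
$$(W_n^TSW_n)^2=(MVW_n)^T(MVW_n)=(Z^TZ)^2+o_P(n^2),$$
so $W_n^TSW_n/n\to m\Delta$ in probability. Since $\hat X=MVS^{-1/2}$,
$$\begin{aligned}\sqrt n\,(\hat X_{(s,i)}-\hat X_{(t,i)})W_n&=\frac{\xi^TZ\Delta^{-1}}{m\sqrt n}+o_P(1)\\&=\frac1{\sqrt n}\sum_{j\ne i}\sum_q\big(a_s(q)-a_t(q)\big)A^{(q)}_{ij}X_j^T\Delta^{-1}+o_P(1).\end{aligned}$$
Given $X_i=x$, the summands over $j$ are i.i.d. and centered, with covariance $\|a_s-a_t\|^2\Sigma(x)$. The central limit theorem completes the proof for the left embedding. For the right embedding, apply the result to $M^T$. ∎

**Note on methods.** The trace-norm estimate of Section 4.2 and the square-root kernel of Section 4.4 have precedents in the study of the triangular truncation matrix, where a logarithm arises in a similar way; see Mathias [4].

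## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics*, 48(3):1452–1474, 2020.

[2] Z. Ciesielski. Hölder conditions for realizations of Gaussian processes. *Transactions of the American Mathematical Society*, 99:403–413, 1961.

[3] K. Levin, A. Athreya, M. Tang, V. Lyzinski, Y. Park, and C. E. Priebe. A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. *arXiv:1705.09355*, 2017.

[4] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1152–1167, 1993.

[5] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. *arXiv:0911.0600*, 2009.

[6] K. Pantazis. Limit theorems for omnibus embeddings of multiple random graphs. PhD candidacy exam prospectus.

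[7] K. Pantazis, A. Athreya, J. Arroyo, W. N. Frost, E. S. Hill, and V. Lyzinski. The importance of being correlated: Implications of dependence in joint spectral inference across multiple networks. *Journal of Machine Learning Research*, 23, 2022. arXiv:2008.00163.

[8] K. Pantazis, M. Trosset, W. N. Frost, C. E. Priebe, and V. Lyzinski. Optimizing the induced correlation in omnibus joint graph embeddings. *arXiv:2409.17544*, 2024.

[9] R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. Second edition, De Gruyter, 2012.

[10] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111, 1972.
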